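# COUPE: Exactly Certifying Multi-Sensor Fusion Systems against Semantic Attacks via Coupled Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-sensor fusion systems (MSFs) detect objects from camera and LiDAR data, and physical changes such as the rotation of a vehicle can make them fail. Randomized smoothing bounds their performance under these attacks, but the bounds concern an idealized model and are often far from tight. We show that a Gaussian-smoothed black-box detector can be certified *exactly*.

Our main result is a way to sample all the Gaussians $\mathcal N(x,I_d)$ from one seed, in polynomial time, so that every set of inputs receives few distinct samples. On a set $K$, any such coupling takes at least $W(K)$ values in expectation, where $W$ is the Wills functional. Ours takes at most $W(K)^{1+o(1)}$, up to the logarithm of a covering number, for every bounded $K$ and without knowing $K$.

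Smoothing with this noise leaves the output distribution at each input unchanged, yet the network sees only finitely many inputs along a whole transformation. Evaluating it on them gives a certificate with no statistical error that converges to the true worst-case confidence or IoU. We also prove nearly matching lower bounds on the number of network evaluations.

## 1 Introduction

Autonomous vehicles rely on detectors that fuse images with point clouds, and a single physical attack can mislead both sensors at once [3]. Huang et al. [15] gave the first certificates for such detectors against semantic transformations. Their framework, COMMIT, combines median smoothing [5], a grid over the transformation parameters, and a geometric lower bound on intersection over union (IoU).

These certificates leave much undecided. In one shifting experiment of [15], a smoothed detector keeps IoU above $0.5$ in every attacked scenario and is certified in none. No model there is certified at IoU $0.8$. One would like to compute the actual worst case of the system that runs on the vehicle. There are three obstacles.

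1. **Idealized models.** Smoothing certificates concern exact percentiles, while a deployed system uses finitely many samples. With fresh noise it can fail on any frame. With fixed additive noise its network sees a continuum of inputs, which no finite black-box test can check.
2. **Relaxations.** Percentiles are shifted to pay for interpolation, and a product of coordinate intervals replaces the set of reachable boxes.
3. **Criterion-specific analysis.** Each new aggregation rule or quality measure needs its own bound.

Our framework, COUPE (**coup**led noise for **e**xact certification), addresses all three by changing how the noise at *different* inputs is related. Each input still receives exactly Gaussian noise, but nearby inputs usually receive the identical noisy sample. Certification then becomes enumeration. The difficulty is to keep the number of samples small on every possible transformation, using a sampler that runs in polynomial time and sees only its current input.

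**Technical Contributions.**

- We construct a polynomial-time coupling of Gaussians whose number of values is near-optimal on every bounded set (Theorem 3.1).
- We obtain sound and asymptotically exact certificates for any detector and any aggregation rule. Refining the grid does not increase our bound on network evaluations (Theorem 3.4).
- We prove lower bounds that apply to every coupling and every sound black-box certifier (Theorem 4.1).

The results are theoretical. Section 5 describes what separates them from an implementation.

## 2 Related Work

**Certified robustness for detectors.** Randomized smoothing [6] has been extended to semantic transformations [12, 21], to boxes and other structured outputs [5, 18], and to MSFs [15]. VerifIoU [7] computes the exact range of IoU over given coordinate intervals for axis-aligned boxes, though the intervals remain a relaxation. To our knowledge, no earlier method computes the worst case of a deployed, Gaussian-smoothed black-box detector.

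**Piecewise constant defenses.** Pei et al. [25] verify vision systems by enumerating transformed digital images. Levine and Feizi [19] use coordinatewise splitting noise for deterministic $\ell_1$ certificates. Closest in spirit, Głuch and Urbanke [13] make a classifier constant on the cells of a random partition. These methods do not preserve Gaussian noise.

**Couplings and random partitions.** Shared rejection sampling and Poisson processes couple arbitrary families of distributions [2, 14, 17, 20]. For Gaussians their direct implementations take time exponential in $d$, as do ball carving [4] and the rounding scheme of [16]. Consistent hashing bounds the number of cells that meet a small ball. The efficient constructions in [8, 11] lose polynomial factors in $d$ in the radius. These partition guarantees concern pairs or balls, whereas an orbit can have any shape. Theorem 3.1 treats all sets with one coupling and has the sharp exponent.

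**Tools.** The functional $W$ is studied in [24, 26], and its role as a lower bound for couplings is a case of the max-Doeblin bound [23]. Merging and thinning lists along a tree is an idea from divide-and-conquer sequential Monte Carlo [22], and our thinning resembles priority sampling [10]. A squared-sine profile also appears in [16]. Our embedding is the standard four-wise independent construction [1].

## 3 Exact Certification for Multi-Sensor Fusion Systems

### 3.1 Threat Model and Certification Goal

**Notation.** Divide the image and the point cloud by their noise levels $\sigma_x$ and $\sigma_p$, and concatenate them into $x\in\mathbb R^d$, with $d\ge2$. The anisotropic noise of [15] then becomes $\mathcal N(0,I_d)$, whose density we write as $\phi_d$. The base detector $g$ is any measurable deterministic function on $\mathbb R^d$.

For a nonempty bounded set $K$, let $N(K,r)$ be the least number of balls of radius $r$ that cover it, and put

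$$W(K)=\int_{\mathbb R^d}\sup_{x\in K}\phi_d(y-x)\,dy,\qquad L(K)=1+\log N\Big(K,\frac1{16d^2}\Big).$$

For convex $K$, the quantity $W(K)$ is the Wills functional of $K/\sqrt{2\pi}$. Informally, it counts the inputs in $K$ that can be told apart through the noise.

A *coupling* is a random map $Q:\mathbb R^d\to\mathbb R^d$ with $Q(x)\sim\mathcal N(x,I_d)$ for every $x$. Its *seed* is a random-access array of independent uniform variables. Running times count exact real operations, elementary functions and seed accesses.

**Threat model.** A scene and a transformation determine inputs $x(z)$ for parameters $z\in\mathcal S$. Their set $K$ is the *orbit*, which we assume is bounded. The scene and the detector are fixed before the seed is drawn. The adversary then sees everything, including the seed, and chooses $z$.

**Certification goal.** An output $b$ has a score $\operatorname{sc}(b,z)\in[0,1]$. For detection this is its confidence. For localization it is $\operatorname{IoU}(b,B_{gt}(z))$, where $B_{gt}(z)$ is the true box. For a deployed detector $\hat h$, we want

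$$V^*=\inf_{z\in\mathcal S}\operatorname{sc}\big(\hat h(x(z)),z\big).$$

**Covers.** A *$(\rho,\omega)$-cover* splits $\mathcal S$ into finitely many cells $\mathcal S_j$ with anchors $z_j\in\mathcal S_j$, such that for all $z\in\mathcal S_j$ and all $b$,

$$\|x(z)-x(z_j)\|\le\rho,\qquad|\operatorname{sc}(b,z)-\operatorname{sc}(b,z_j)|\le\omega .$$

This is all we need to know about the transformation. Under the fine partition assumption of [15], a fine grid has $\rho=(M_x^2/\sigma_x^2+M_p^2/\sigma_p^2)^{1/2}$. Here $M_x$ and $M_p$ are the largest distances, in each sensor, between renderings of vertices of one cell. For continuous transformations, $\rho\to0$ as the grid is refined.

For detection, $\omega=0$. Since $1-\operatorname{IoU}$ is a metric, for localization we may take $\omega=\max_j\sup_{z\in\mathcal S_j}[1-\operatorname{IoU}(B_{gt}(z),B_{gt}(z_j))]$.

### 3.2 Constructing Exactly Certifiable MSFs via Coupled Smoothing

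**Theorem 3.1 (main result).** *For every $d\ge2$ and $0<\varepsilon\le1/2$ there is a random map $Q:\mathbb R^d\to\mathbb R^d$ with the following properties.*

1. *For every $x$, $Q(x)$ has exactly the law $\mathcal N(x,I_d)$.*
2. *For every nonempty bounded $K\subset\mathbb R^d$, the number of distinct values on $K$ satisfies*
$$\mathbb E\,|Q(K)|\le400\,L(K)\,W(K)^{1+\varepsilon}.$$
3. *$Q(x)$ is computed from $x$ and the seed in expected time $\tau(1+\|x\|)$, where $\tau=d^{12}\exp\big(O(\varepsilon^{-2}\sqrt{\log d})\big)$.*

*Taking $\varepsilon=\min\{1/2,(\log d)^{-1/4}\}$ gives exponent $1+o(1)$ with $\tau=d^{O(1)}$.*

*Proof sketch.* We embed $x$ in $\mathbb R^n$ with $n<4d^2$ and place the coordinates at the leaves of a binary tree. Each node keeps a short weighted list of partial samples. It pairs the lists of its children and thins the pairs with shared Poisson processes. At the root, this behaves like rejection sampling for a perturbed Gaussian energy.

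The perturbed energy is convex in the energies of the coordinates. Its slopes are typically near $1$, but a large set $K$ can reach places where they are not. The key step bounds the energy from below by affine functions whose slopes are *always* near $1$ on average, at a cost of a factor $2$ in total mass. Hölder's inequality then bounds the count by a constant times $W(K)^{1-\varepsilon}W(K\times K)^\varepsilon$ per round, and $O(L(K))$ rounds suffice. The full proof is in Appendices A–C.

**Remark 3.2.** Every coupling has $\mathbb E|Q(K)|\ge W(K)$ by Theorem 4.1. The factor $L(K)$ is always $O(d\log(d(2+\operatorname{diam}K)))$. If $K$ is an $\ell$-Lipschitz image of $[0,1]^m$ with $m\le d$, it is $O(m\log(d(2+\ell)))$.

Draw independent copies $Q_1,\dots,Q_k$ once, fix any aggregation rule $\operatorname{Agg}$, and deploy

$$\hat h(x)=\operatorname{Agg}\big(g(Q_1(x)),\dots,g(Q_k(x))\big).$$

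At each input, $\hat h(x)$ has the same law as ordinary $k$-sample Gaussian smoothing. With medians, it also tracks the ideal smoothed detector along the whole orbit, although the adversary knows the seed. For a real output coordinate $g_l$, let

$$h_{l,q}(x)=\sup\{r:\Pr[g_l(x+G)\le r]\le q\},\qquad G\sim\mathcal N(0,I_d).$$

**Theorem 3.3.** *Let $g$ have $p$ real coordinates, let $\operatorname{Agg}$ be the coordinatewise median, and let $0<\gamma,\alpha<1/2$. Suppose $k$ is odd and $k\ge2\gamma^{-2}\log(2pN/\alpha)$, where $N=N(K,\gamma/(1100d^2))$. With probability at least $1-\alpha$,*

$$h_{l,1/2-\gamma}(x)\le\hat h_l(x)\le h_{l,1/2+\gamma}(x)\qquad\text{for all }x\in K\text{ and all }l.$$

### 3.3 General Detection and IoU Certification

Given $x$ and a small radius $\rho$, each $Q_i$ computes a list $\mathcal L_i(x,\rho)$ that contains all its values on the ball $B(x,\rho)$. This step does not use $g$. Given a cover, we evaluate $g$ once on each distinct listed point and compute

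$$V^-=\min_j\ \min_{a_i\in\mathcal L_i(x(z_j),\rho)}\operatorname{sc}\big(\operatorname{Agg}(g(a_1),\dots,g(a_k)),z_j\big)-\omega,$$

$$V^+=\min_j\ \operatorname{sc}\big(\hat h(x(z_j)),z_j\big).$$

The number $V^-$ is the certificate, and $V^+$ is the score of an explicit attack.

**Theorem 3.4.** *For every detector, aggregation rule and score, the following hold for covers with $\rho\le1/(16d^2)$.*

1. *(Soundness.) The procedure halts almost surely. For every seed on which it halts, $V^-\le V^*\le V^+$.*
2. *(Exactness.) Almost surely, $V^-\to V^*$ and $V^+\to V^*$ along every sequence of covers with $\rho,\omega\to0$. For detection, with $\omega=0$, both equal $V^*$ after finitely many steps.*
3. *(Cost.) The expected number of evaluations of $g$, over all covers together, is at most $400\,k\,L(K)\,W(K)^{1+\varepsilon}$. In expectation, the lists at an anchor $x$ take time $k\tau(1+\|x\|)$ and contain at most $\exp(540kd^2\rho)$ tuples.*

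**Remark 3.5.** The proofs of Theorems 3.3 and 3.4 are in Appendices B.5 and B.6. The certificate has no confidence level: it is a deterministic statement about the deployed function. When $\rho\le1/(540kd^2)$, a cell contributes at most $e$ tuples on average.

### 3.4 Instantiating Certification for Rotation and Shifting

Rotation and shifting each have one parameter.

**Corollary 3.6.** *If the orbit is a curve of length $\ell$, the expected number of evaluations of $g$ is*
$$O\big(k\,(1+\ell)^{1+\varepsilon}\log(d(2+\ell))\big).$$

*Proof.* Parametrize the curve by arc length. Then

$$\sup_z\phi_d(y-x(z))\le\phi_d(y-x(0))+\int_0^\ell\big(\partial_z\phi_d(y-x(z))\big)_+dz .$$

Integrating over $y$ gives $W(K)\le1+\ell/\sqrt{2\pi}$. Also $N(K,r)\le1+\ell/r$. Now apply Theorem 3.4. ∎

## 4 Evaluation of the Certification Cost

We compare COUPE with every alternative coupling, including those that take unlimited time or are tailored to $K$.

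Call a black-box certifier *sound* if, for every confidence function $g$, it accepts only when the deployed confidence is at least $0.8$ throughout $K$. Say that $K$ is *$\Delta$-doubling* if each set $K\cap B(x,2r)$ with $x\in K$ is covered by $\Delta$ balls of radius $r$ centered in $K$.

**Theorem 4.1.** *Let $Q$ be any coupling and $K$ any nonempty bounded set.*

1. *$\mathbb E|Q(K)|\ge W(K)$.*
2. *Suppose the deployed detector is $g\circ Q$. A sound certifier that accepts $g\equiv1$ makes at least $W(K)$ queries on that input in expectation.*
3. *Suppose the deployed detector takes the median over an odd number $k$ of independent copies of $Q$, and $K$ is $\Delta$-doubling. Then the lower bound is $c_\Delta\,k\,W(K)$, where $c_\Delta>0$ depends only on $\Delta$.*

The proof is in Appendix B.7. In both settings, Theorem 3.4 is optimal up to a constant times $L(K)W(K)^\varepsilon$.

**Remark 4.2.** Coupling the coordinates independently is not enough. Consider the points $x_j=(j/d)(1,\dots,1)$ for $0\le j\le\sqrt d$. They lie on a unit segment, so $W\le1.4$. Each coordinate of $Q(x_j)$ and $Q(x_{j'})$ differs with probability at least $c|j-j'|/d$, for an absolute constant $c>0$. Hence $\Pr[Q(x_j)=Q(x_{j'})]\le e^{-c|j-j'|}$. By Jensen's inequality, the expected number of values is at least $\sum_j\big(\sum_{j'}e^{-c|j-j'|}\big)^{-1}=\Omega(\sqrt d)$.

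## 5 Conclusion

Coupling the noise makes a Gaussian-smoothed detector exactly certifiable without changing its distribution at any input. The Wills functional determines how many samples this takes, and one polynomial-time sampler comes close to it on every set.

The polynomial has high degree, the constants are large, and we report no experiments. Our grids are much finer than those of [15], so they need more renderings; the optimality claim concerns network evaluations only. As in [15], soundness depends on the validity of the cover. We do not know whether the factor $L(K)$ can be removed.

---

Appendix A defines the coupling. Appendix B proves the distributional, counting and certification claims. Appendix C gives the algorithm and its running time.

## A Details of the Coupled Noise Mechanism

### A.1 The Embedding

Let $\mathbb F$ be a field of characteristic $2$ with $d\le|\mathbb F|<2d$, and let $n=|\mathbb F|^2<4d^2$. Choose distinct $j_1,\dots,j_d\in\mathbb F$. Define an $n\times d$ matrix, with rows indexed by $(a,b)\in\mathbb F^2$, by

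$$O_{(a,b),l}=n^{-1/2}(-1)^{\operatorname{Tr}(aj_l+bj_l^3)}.$$

Its columns are distinct normalized characters, so they are orthonormal.

In characteristic $2$ we have $i^3+j^3=(i+j)^3+ij(i+j)$. A pair of distinct elements is therefore determined by its sum and its sum of cubes. So four elements whose sum and sum of cubes both vanish must coincide in pairs. Expanding the fourth power gives

$$O^\top O=I_d,\qquad\sum_{i=1}^n(Ox)_i^4\le\frac{3\|x\|^4}{n}.\tag{1}$$

### A.2 The Thinning Profile

Set

$$D=1+\log_2n,\quad\delta=\frac{\varepsilon^4}{60000},\quad s=31\sqrt{D/\delta},\quad c=s+\log(2n),\quad\Theta=c+s+\log(2n)+1 .$$

With $\eta=48\pi^2/s^2$, we have $\eta\le\delta/(2D)$ and hence $(1+\eta)^D\le1+\delta$.

Let $\beta(r)=s^{-1}\cos^2(\pi(r-c)/(2s))$ on $[c-s,c+s]$, and let $\beta=0$ elsewhere. This is a probability density. Define

$$\chi=\beta*\tfrac12e^{-|\cdot|},\qquad\psi(r)=r-\log\chi(r).$$

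Both have piecewise elementary formulas, and $e^{r-\psi(r)}=\chi(r)$.

**Lemma A.1.** *The function $\psi$ is convex and $C^2$, with $0\le\psi'\le2$, and $\psi(r)-r$ is bounded below. Moreover,*

$$e^{-\psi}\le\frac1{4n},\qquad\int_{\Theta-1}^\infty\chi\le\frac1{4n},\qquad\int\psi''\chi\le\frac{\pi^2}{s^2}.$$

*Proof.* The density $\chi$ is a convolution of log-concave densities, so it is log-concave. It is positive and bounded, with $|\chi'|\le\chi$ and $\chi''=\chi-\beta$. This proves the first sentence.

The first two inequalities follow from $\chi(r)\le\frac12e^{r-(c-s)}$ and $\chi(r)\le\frac12e^{(c+s)-r}$. For the third, $\int\chi''=0$ gives $\int\psi''\chi=\int\chi'^2/\chi$. By Cauchy–Schwarz inside the convolution, this is at most $\int\beta'^2/\beta=\pi^2/s^2$. ∎

### A.3 Candidates and the Map $Q$

Take a complete binary tree with $n$ leaves. It has $D$ levels. One *round* consists of the following independent choices.

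- Each leaf has a Poisson process of *atoms* $(y,u)\in\mathbb R^2$ with intensity $e^u\,dy\,du$.
- At an internal node, each pair consisting of one atom from each child gets a Poisson process on $\mathbb R$ with intensity $e^u\,du$. The pair together with a point of that process is an atom of the node.
- Each root atom gets one more Poisson process with intensity $e^u\,du$. Each point $u_\star$ of it gets a uniform mark $\zeta\in[0,1]$.

A *candidate* $a$ is a root atom together with such a pair $(u_\star,\zeta)$. It carries a vector $y\in\mathbb R^n$ and an offset $u_v$ for each node $v$. Its *value* is $O^\top y$. Take independent rounds $1,2,\dots$, and order the candidates by round and then by $u_\star$. Ties have probability zero.

Given leaf energies $t\in\mathbb R^n$, set

$$U_i=u_i+t_i,\qquad U_v=u_v+\psi(U_{v'})+\psi(U_{v''}),\qquad U_\star=u_\star+\psi(U_{\rm root}),\tag{2}$$

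where $i$ is a leaf and $v',v''$ are the children of $v$. The *margin* of the candidate is

$$\min\{-U_\star,\ \min_v(\Theta-U_v)\}.$$

It is continuous and nonincreasing in each $t_i$.

Write $\phi=\phi_1$. Let $\mu_a(x)$ be the margin for the energies $t_i=-\log\phi(y_i-(Ox)_i)$. We say that $a$ *fires* at $x$ if $\mu_a(x)>\zeta_a$.

> **Definition.** $Q(x)$ is the value of the first candidate that fires at $x$.

To handle balls, let $0\le\rho\le\rho_0:=1/(2n)$, and put

$$\phi^+(r)=\phi\big((|r|-\rho)_+\big),\qquad\phi^-(r)=\phi(|r|+\rho).$$

Then $1-\rho\le\int\phi^-\le1\le\int\phi^+\le1+\rho$. Let $\mu_a^\pm(x,\rho)$ be the margins computed with $\phi^\pm$ in place of $\phi$. By monotonicity,

$$\mu_a^-(x,\rho)\le\mu_a(x')\le\mu_a^+(x,\rho)\qquad\text{whenever }\|x'-x\|\le\rho.\tag{3}$$

Call $a$ *possible* at $(x,\rho)$ if $\mu_a^+>\zeta_a$, and *sure* if $\mu_a^->\zeta_a$. The list $\mathcal L(x,\rho)$ consists of the possible candidates up to and including the first sure one. By (3), it contains the candidate selected at every point of $B(x,\rho)$. We write $g(a)$ for $g$ applied to the value of $a$.

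## B Proofs

Write $\Sigma u=\sum_vu_v$, summing over the nodes of the tree. By Campbell's formula, applied level by level, the candidates of one round have mean measure

$$e^{\Sigma u+u_\star}\,dy\,du\,du_\star\,d\zeta.\tag{4}$$

Suppose $t_i=-\log f_i(y_i)$. The substitution (2) is triangular with Jacobian $1$, and it turns (4) into

$$\prod_if_i(y_i)\ \prod_v\chi(U_v)\ e^{U_\star}\,dy\,dU\,dU_\star\,d\zeta.\tag{5}$$

### B.1 Proof of Theorem 3.1(1): Existence and the Gaussian Law

**Lemma B.1.** *Fix $x$ and $0\le\rho\le\rho_0$. A round contains at most $2$ possible candidates in expectation, and contains a sure candidate with probability at least $1/45$. Moreover, $\mathbb E|\mathcal L(x,\rho)|\le1+135n\rho$.*

*Proof.* By (5), the expected numbers of possible and sure candidates are $\kappa(\int\phi^+)^n$ and $\kappa(\int\phi^-)^n$, with the same constant $\kappa\le1$. The first is at most $2$. Their difference is at most $(1+\rho)^n-(1-\rho)^n\le3n\rho$.

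Now use the energies given by $\phi^-$. Say that an atom *survives* if every $U$-value in its subtree is below $\Theta-1$. Let $Z_v$ be the sum of $e^{-\psi(U_v)}$ over the surviving atoms of $v$.

Condition on the atoms of the children of $v$. The values $U_v$ that arise from surviving pairs form a Poisson process with intensity $Z_{v'}Z_{v''}e^U\,dU$. Put $q=\int_{-\infty}^{\Theta-1}\chi\ge1-1/(4n)$. By Lemma A.1, $Z_v$ has conditional mean $qZ_{v'}Z_{v''}$ and conditional variance at most $Z_{v'}Z_{v''}/(4n)$. At a leaf, the same holds with $\int\phi^-$ in place of $Z_{v'}Z_{v''}$.

The two children are independent. Hence $\mathbb EZ_v\le1$ and $\mathbb EZ_v^2\le\mathbb EZ_{v'}^2\,\mathbb EZ_{v''}^2+1/(4n)$. By induction,

$$\mathbb EZ_{\rm root}\ge(1-\rho)^nq^{2n-1}\ge\tfrac14,\qquad\mathbb EZ_{\rm root}^2\le\big(1+\tfrac1{4n}\big)^{2n-1}\le2 .$$

Let $X$ count the candidates with $\mu^->1$, all of which are sure. Given the root atoms, $X$ is Poisson with mean $Z_{\rm root}/e$. Therefore

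$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX+2e^{-2}}\ge\frac1{4e+32}>\frac1{45}.$$

The first round with a sure candidate is a stopping time with mean at most $45$. Every list entry except the last is possible but not sure. Wald's identity gives the bound on the list. ∎

Cover $\mathbb R^d$ by countably many balls of radius $\rho_0$. Almost surely each has a finite list, so $Q$ is defined at all points simultaneously.

Now fix $x$, and at leaf $i$ replace $(y,u)$ by $w=y-(Ox)_i$ and $U=u-\log\phi(w)$. The intensity becomes $\phi(w)\,dw\,e^U\,dU$. Thus the $w$'s are independent standard Gaussian marks, independent of the $U$'s.

Label the leaf atoms by the ranks of their $U$-values. The selected candidate is determined by these values and the randomness above the leaves, so it is independent of the marks. It uses one atom from each leaf. Hence its vector is $y=Ox+w$ with $w\sim\mathcal N(0,I_n)$, and $Q(x)=x+O^\top w\sim\mathcal N(x,I_d)$. ∎

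### B.2 Affine Minorants with Nearly Constant Slopes

Let $H(u)=\psi(U_{\rm root})$, computed from (2) with $t=0$. Write $u+t$ for the result of adding $t\in\mathbb R^n$ to the leaf coordinates of $u$. For $M\in\mathbb R^n$, put

$$\Pi(M)=\sum_i(M_i^4-4M_i+3)=\sum_i(M_i-1)^2(M_i^2+2M_i+3).$$

This function is convex and nonnegative.

**Lemma B.2.** *There is a measurable function $P\ge0$ with $\int P(u)\,du\le2$ such that the following holds. For every $u$ there is a vector $M\ge0$ with $\Pi(M)\le2n\delta$ and*

$$e^{\Sigma u-H(u+t)}\le P(u)\,e^{-\langle M,t\rangle}\qquad\text{for all }t\in\mathbb R^n.\tag{6}$$

*Proof.* **Step 1: one node.** For $\theta\ge0$, define

$$f_\theta(r)=\sup_b\big[\psi(b)+\psi'(b)(r-b)-\theta\psi'(b)^4\big].$$

The map $b\mapsto r=b+4\theta\psi'(b)^3$ is an increasing $C^1$ bijection of $\mathbb R$. Write $m=\psi'(b)\in[0,2]$. Then $f_\theta(r)\ge\psi(b)+3\theta m^4$, so

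$$r-f_\theta(r)\le b-\psi(b)+\theta(4m^3-3m^4)\le b-\psi(b)+\theta .$$

Also $dr/db=1+12\theta m^2\psi''(b)\le1+48\theta\psi''(b)$. Lemma A.1 gives

$$\int e^{r-f_\theta(r)}\,dr\le e^\theta\int\chi\,(1+48\theta\psi'')\le e^{\theta(1+\eta)}.\tag{7}$$

**Step 2: the whole tree.** Define

$$\Lambda(u,M)=\inf_t\big[H(u+t)-\langle M,t\rangle\big].$$

This function is jointly upper semicontinuous and concave in $M$. Since $0\le\psi'\le2$, it equals $-\infty$ unless $M\in[0,2^D]^n$. It is finite at $M=\mathbf 1$, because $\psi(r)-r$ is bounded below. So for $\lambda\ge0$ the maximum

$$F_\lambda(u)=\max_M\Big[\Lambda(u,M)-\lambda\sum_iM_i^4\Big]$$

is finite, attained, and measurable in $(\lambda,u)$. We prove by induction on the number of levels that

$$\int e^{\Sigma u-F_\lambda(u)}\,du\le\exp\big(\lambda n(1+\eta)^D\big).\tag{8}$$

For a single leaf, $F_\lambda\ge f_\lambda$, and (8) follows from (7).

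For a larger tree, fix all offsets below the root and put $\bar\lambda=\lambda(1+\eta)$. Let $M'$ and $M''$ attain the maxima $F'_{\bar\lambda}$ and $F''_{\bar\lambda}$ for the two subtrees. Let $\Lambda'$ and $\Lambda''$ be the corresponding values of $\Lambda$. Write $\bar M=(M',M'')$, $S=\sum_i\bar M_i^4$ and $r=u_{\rm root}+\Lambda'+\Lambda''$.

Since $\psi$ is convex and nondecreasing, for all $b$ and $t$,

$$H(u+t)\ge\psi(b)+\psi'(b)\big(r+\langle\bar M,t\rangle-b\big).$$

Choosing $M=\psi'(b)\bar M$ and optimizing over $b$ gives $F_\lambda(u)\ge f_{\lambda S}(r)$. By (7),

$$\int e^{u_{\rm root}-F_\lambda(u)}\,du_{\rm root}\le e^{-\Lambda'-\Lambda''+\bar\lambda S}=e^{-F'_{\bar\lambda}-F''_{\bar\lambda}}.$$

Integrating over the two subtrees proves (8).

**Step 3: from a penalty to a constraint.** Let $G_\lambda(u)=\max_M[\Lambda(u,M)-\lambda\Pi(M)]$. Since $\Lambda(u+t,M)=\Lambda(u,M)+\langle M,t\rangle$, we have $G_\lambda(u)=F_\lambda(u+4\lambda\mathbf 1)-3\lambda n$. Translating $u$ in (8) gives

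$$\int e^{\Sigma u-G_\lambda(u)}\,du\le e^{\lambda n((1+\eta)^D-1)}\le e^{\lambda n\delta}.$$

Define

$$P(u)=\int_0^\infty2n\delta\,e^{-2n\delta\lambda}\,e^{\Sigma u-G_\lambda(u)}\,d\lambda .$$

Then $\int P\le\int_0^\infty2n\delta\,e^{-n\delta\lambda}\,d\lambda=2$.

Fix $u$, and let $M$ maximize $\Lambda(u,\cdot)$ subject to $\Pi\le2n\delta$. This is a concave maximization with one convex constraint, and $\mathbf 1$ is strictly feasible with a finite objective. By Slater's theorem there is $\lambda_*\ge0$ with

$$\Lambda(u,M)=G_{\lambda_*}(u)+2n\delta\lambda_* .$$

The function $G_\lambda(u)$ is nonincreasing in $\lambda$. Keeping only $\lambda\ge\lambda_*$ in the definition of $P$ therefore gives $P(u)\ge e^{\Sigma u-\Lambda(u,M)}$. Finally, $H(u+t)\ge\Lambda(u,M)+\langle M,t\rangle$ by the definition of $\Lambda$. This proves (6). ∎

### B.3 Counting the Candidates of One Round

We use the following standard properties of $W$; see [24] for stronger versions.

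**Lemma B.3.** *We have $W(K\times K')=W(K)W(K')$. Isometric linear embeddings preserve $W$, and linear maps of norm at most $1$ do not increase it.*

*Proof.* The first claim holds because the integrand factors. The second then follows from rotation invariance and $W(\{0\})=1$. Deleting coordinates does not increase $W$, because $\iint\sup\ge\int\sup\int$. A linear contraction $C$ is the isometry $x\mapsto(Cx,(I-C^\top C)^{1/2}x)$ followed by such a deletion. ∎

Call a candidate *relevant* to $K$ if $\mu_a^+(x,\rho_0)>0$ for some $x\in K$.

**Lemma B.4.** *In expectation, one round contains at most $8W(K)^{1+\varepsilon}$ relevant candidates.*

*Proof.* The condition $\mu^+>0$ is open in $x$. By monotone convergence along a countable dense subset, we may assume that $K$ is finite.

For $y\in\mathbb R^n$, let $x_0\in K$ minimize $\|y-Ox_0\|$, breaking ties in a fixed way, and put $w=y-Ox_0$. For a vector $r$, write $T(r)_i=-\log\phi(r_i)$ and $T^+(r)_i=-\log\phi^+(r_i)$, with $\rho=\rho_0$.

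A relevant candidate has $u_\star<-H(u+T^+(y-Ox))$ for some $x\in K$. Integrate (4) over $u_\star$, and then replace $u$ by $u-T(w)$. The expected count is at most

$$\iint\phi_n(w)\max_{x\in K}\exp\Big(\Sigma u-H\big(u+T^+(y-Ox)-T(w)\big)\Big)\,dy\,du .$$

Apply Lemma B.2 for each fixed $u$. The vector $M$ it provides does not depend on $y$. So it suffices to show, for every fixed $M\ge0$ with $\Pi(M)\le2n\delta$, that

$$I:=\int\phi_n(w)\max_{x\in K}e^{E(x)}\,dy\le4W(K)^{1+\varepsilon},\qquad E(x)=\langle M,\,T(w)-T^+(y-Ox)\rangle.\tag{9}$$

**The slopes.** For $M\ge0$, the penalty $\Pi(M)$ is at least both $\sum_i(M_i-1)^4$ and $3\sum_i(M_i-1)^2$. In particular $\|M\|^2\le2n$. Put $B=(\operatorname{diag}M-I)O$. By Cauchy–Schwarz and (1),

$$\|B\xi\|^2\le\sqrt{2n\delta}\,\sqrt{3/n}\,\|\xi\|^2=\frac{\varepsilon^2}{100}\|\xi\|^2 .$$

Thus $\|B\|\le\varepsilon/10$.

**The exponent.** Let $\xi=x-x_0$. By the choice of $x_0$,

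$$\ell:=\langle w,O\xi\rangle-\tfrac12\|\xi\|^2=\tfrac12\big(\|w\|^2-\|y-Ox\|^2\big)\le0 .$$

Since $T^+(r)_i\ge T(r)_i-\rho_0|r_i|$,

$$E(x)\le\ell+\langle w,B\xi\rangle-\tfrac12\langle B\xi,O\xi\rangle+\rho_0\|M\|\,\|y-Ox\| .$$

The last term is at most

$$\frac{\|y-Ox\|}{\sqrt{2n}}\le1+\frac{\|y-Ox\|^2}{8n}=1+\frac{\|w\|^2}{8n}-\frac{\ell}{4n}.$$

Because $\ell\le0$, we have $(1-\frac1{4n})\ell\le\frac\varepsilon2\ell$. Put $A=\frac12O+\varepsilon^{-1}B$, so that $\|A\|\le0.6$ and $\|O-A\|\le0.6$. Then

$$\begin{aligned}E(x)&\le1+\frac{\|w\|^2}{8n}+\varepsilon\Big(\langle w,A\xi\rangle-\tfrac15\|\xi\|^2\Big)\\&\le1+\frac{\|w\|^2}{8n}+\varepsilon\log\frac{\phi_n(w-A\xi)}{\phi_n(w)},\end{aligned}$$

where the second line uses $\frac12\|A\xi\|^2\le0.18\|\xi\|^2$.

**The integral.** We have $w-A\xi=y-C(x_0,x)$, where $C(x_0,x)=(O-A)x_0+Ax$. The linear map $C$ has norm at most $\sqrt{0.72}<1$. By Hölder's inequality and $\varepsilon\le1/2$,

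$$I\le e\,\Big(\int\phi_n(w)\,e^{\|w\|^2/(4n)}\,dy\Big)^{1-\varepsilon}\,W\big(C(K\times K)\big)^{\varepsilon}.$$

By Lemma B.3, $W(C(K\times K))\le W(K)^2$. Put $\nu=(1-\frac1{2n})^{1/2}$. Rescaling $y$ shows that the remaining integral equals $\nu^{-n}W(\nu OK)$, which is at most $\sqrt2\,W(K)$. Hence $I\le e\sqrt2\,W(K)^{1+\varepsilon}$, proving (9). ∎

### B.4 Proof of Theorem 3.1(2): The Number of Values

Cover $K$ by $N=N(K,1/(16d^2))$ balls of radius $1/(16d^2)$. Let $J$ be the first round by which every center has had a sure candidate at radius $\rho_0$. By Lemma B.1, $\Pr[J>j]\le Ne^{-j/45}$, so

$$\mathbb EJ\le1+45(1+\log N)\le46L(K).$$

Let $\mathcal A$ be the set of relevant candidates in rounds $1,\dots,J$. Since $J$ is a stopping time, Wald's identity and Lemma B.4 give

$$\mathbb E|\mathcal A|\le400\,L(K)\,W(K)^{1+\varepsilon}.\tag{10}$$

Let $x\in K$ and $\rho\le1/(16d^2)$. Some center $x'$ satisfies $\|x-x'\|+\rho\le\rho_0$. A candidate that is sure at $(x',\rho_0)$ is then sure at $(x,\rho)$, so the list at $(x,\rho)$ ends by round $J$. All its entries are relevant. Hence

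$$\mathcal L(x,\rho)\subseteq\mathcal A\qquad\text{for all }x\in K\text{ and }\rho\le1/(16d^2).\tag{11}$$

Taking $\rho=0$ gives $|Q(K)|\le|\mathcal A|$. ∎

### B.5 Proof of Theorem 3.3: Agreement with Ideal Smoothing

Cover $K$ by $N$ balls of radius $\rho=\gamma/(1100d^2)$. Fix a center $x$ and a coordinate $l$, and put $r=h_{l,1/2-\gamma+\rho}(x)$. Standard Gaussians whose means are within $\rho$ are within $\rho$ in total variation. So $h_{l,1/2-\gamma}(x')\le r$ throughout the ball.

Call copy $i$ *bad* if $g_l(Q_i(x))<r$ or $|\mathcal L_i(x,\rho)|>1$. By Lemma B.1, this has probability at most

$$\tfrac12-\gamma+\rho+135n\rho\le\tfrac12-\tfrac\gamma2 .$$

By Hoeffding's inequality, fewer than $k/2$ copies are bad, except with probability $e^{-k\gamma^2/2}$. The other copies are constant on the ball, so $\hat h_l\ge r$ there.

The upper bound follows in the same way from $r=h_{l,1/2+\gamma-\rho}(x)$. A union bound over the $2pN$ events finishes the proof. ∎

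### B.6 Proof of Theorem 3.4: Exact Certification

**Soundness and cost.** For $z\in\mathcal S_j$, the tuple selected at $x(z)$ belongs to the product of the lists at $x(z_j)$, by (3). Its scores at $z$ and $z_j$ differ by at most $\omega$. Hence $V^-\le V^*$. The inequality $V^*\le V^+$ is immediate.

By (11), every list of copy $i$, for every cover, lies in one finite set $\mathcal A_i$. So (10) bounds the evaluations of $g$. By independence and Lemma B.1, a cell has at most $(1+135n\rho)^k\le e^{540kd^2\rho}$ tuples in expectation. Appendix C proves halting and the time bound.

**Genericity.** For a candidate $a$, let $\mathcal E(a)$ be the set of earlier relevant candidates of the same copy. By Lemma B.4 it is almost surely finite. It does not depend on the marks $\zeta$, and no other earlier candidate fires anywhere on $K$.

Let $\mathbf a=(a_1,\dots,a_k)$ consist of one candidate from each copy, and put $b(\mathbf a)=\operatorname{Agg}(g(a_1),\dots,g(a_k))$. Let $\Gamma_{\mathbf a}(z)$ be the minimum of the numbers

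$$\mu_{a_i}(x(z))-\zeta_{a_i}\quad\text{and}\quad\zeta_{a'}-\mu_{a'}(x(z)),\qquad1\le i\le k,\ \ a'\in\mathcal E(a_i).$$

If $\Gamma_{\mathbf a}(z)>0$, then $\mathbf a$ is selected at $x(z)$. Conversely, if $\mathbf a$ is selected, then $\Gamma_{\mathbf a}(z)\ge0$. For rational $r$, put

$$\Gamma(\mathbf a,r)=\sup\{\Gamma_{\mathbf a}(z):\operatorname{sc}(b(\mathbf a),z)\le r\},\qquad\sup\emptyset=-\infty .$$

Condition on everything except the marks. Subtracting $\theta$ from each $\zeta_{a_i}$ and adding $\theta$ to each $\zeta_{a'}$ increases $\Gamma(\mathbf a,r)$ by exactly $\theta$. By Fubini's theorem, $\Gamma(\mathbf a,r)=0$ has probability zero. There are countably many pairs $(\mathbf a,r)$, so almost surely, for all of them,

$$\Gamma(\mathbf a,r)\ge0\ \Longrightarrow\ \Gamma(\mathbf a,r)>0.\tag{12}$$

**Convergence of $V^-$.** Suppose $\liminf V^-<r$ with $r$ rational. The sets $\mathcal A_i$ are finite and $\omega\to0$. So along a subsequence of covers, one fixed tuple $\mathbf a$ is listed at anchors $z$ with $\operatorname{sc}(b(\mathbf a),z)\le r$.

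At these anchors each $a_i$ is possible and no member of $\mathcal E(a_i)$ is sure. For these finitely many candidates, $\mu^\pm\to\mu$ uniformly on $K$ as $\rho\to0$. Hence $\Gamma(\mathbf a,r)\ge0$. By (12), $\mathbf a$ is actually selected at some $z$ with score at most $r$, so $V^*\le r$. Together with soundness, this gives $V^-\to V^*$.

**Convergence of $V^+$.** Let $r>V^*$ be rational. Some tuple $\mathbf a$ is selected at a parameter with score at most $r$. By (12), there is such a parameter $z$ with $\Gamma_{\mathbf a}(z)>0$. For small $\rho$, the anchor of the cell containing $z$ selects $\mathbf a$ too. Then $V^+\le r+\omega$. Hence $V^+\to V^*$.

For detection with $\omega=0$, both $V^-$ and $V^+$ take values in a fixed finite set, so they eventually equal their limit. ∎

### B.7 Proof of Theorem 4.1: Lower Bounds

**(1)** Take distinct points $x_1,\dots,x_m\in K$, with Voronoi partition $R_1,\dots,R_m$. Then $|Q(K)|\ge\sum_j\mathbf 1[Q(x_j)\in R_j]$. The right side has expectation $W(\{x_1,\dots,x_m\})$. Let the points exhaust a countable dense subset of $K$.

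**(2)** Suppose the certifier accepts $g\equiv1$ without querying some point of $Q(K)$. Changing $g$ to $0$ at that point leaves the run unchanged, which contradicts soundness. Now apply (1).

**(3)** By the same argument, for each $x\in K$ the certifier queries more than half of the points $Q_1(x),\dots,Q_k(x)$. For fixed $x$, these points are almost surely distinct.

Let $x_1,\dots,x_m$ be a maximal $r$-separated subset of $K$, with Voronoi partition $(R_j)$. At most $\Delta^{i+3}$ of these points lie within $2^{i+1}r$ of $x_j$. Hence

$$\Pr[Q(x_j)\notin R_j]\le\sum_{i\ge0}\Delta^{i+3}e^{-4^ir^2/8}\le\tfrac14$$

for a large enough $r$ depending only on $\Delta$. Each $R_j$ therefore receives at least $k/2-k/4$ queries in expectation, for a total of at least $km/4$.

It remains to compare $m$ with $W(K)$. For bounded $K'$ and a standard Gaussian vector $G$, the inequalities of Vitale [26] and Dudley [9] state that

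$$\log W(K')\le\mathbb E\sup_{x\in K'}\langle G,x\rangle\le C_0\int_0^\infty\sqrt{\log N(K',t)}\,dt,$$

with an absolute constant $C_0$. For $K'=K\cap B(x_j,r)$, doubling bounds the right side in terms of $\Delta$ alone. These $m$ sets cover $K$, and $W$ is subadditive under unions. So $W(K)\le C_\Delta m$. ∎

## C Additional Details of the Certification Strategy

The following procedure computes $\mathcal L(x,\rho)$. With $\rho=0$, it returns the single candidate whose value is $Q(x)$.

**Algorithm 1: List$(x,\rho)$.** For rounds $1,2,\dots$, do the following. Steps 1–3 use the energies given by $\phi^+$.

1. At each leaf $i$, keep the atoms with $U_i<\Theta$.
2. Move up the tree. For each pair of kept atoms of the children of $v$, generate its Poisson points in increasing order while $U_v<\Theta$, and keep them.
3. For each kept root atom, generate the points with $U_\star<0$ and their marks.
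4. Compute $\mu^\pm$ for these candidates. Append the possible ones to the list in order of $u_\star$, and return the list as soon as a sure one is appended.

Every possible candidate has positive margin, so steps 1–3 find it.

**Consistent access to the seed.** At a leaf, let

$$\Omega_j=\{(y,u):e^u<e^\Theta\phi((|y|-j)_+)\},\qquad j=0,1,\dots$$

This region has total intensity $e^\Theta(1+2j/\sqrt{2\pi})$. Generate the atoms in $\Omega_0$ and in each $\Omega_j\setminus\Omega_{j-1}$ from separate parts of the seed. Step 1 needs only $\Omega_j$ with $j=\lceil\|x\|\rceil+1$.

Name each leaf atom by its leaf, region and index. Name each higher atom by its pair and its rank in that pair's process. These names, together with the round number, address the seed and do not depend on $x$. All inputs therefore see the same candidates.

**Proof of Theorem 3.1(3) and the time bound in Theorem 3.4.** By the computation leading to (5), applied to a subtree, a node keeps at most $(1+\rho)^ne^\Theta\le2e^\Theta$ atoms in expectation. Its children are independent, so it examines at most $4e^{2\Theta}$ pairs in expectation.

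There are fewer than $2n$ nodes, and each name or margin costs $O(n)$ operations. Since $e^\Theta=4en^2e^{2s}$, one round takes expected time $O(n^6e^{4s}(1+\|x\|))$. By Lemma B.1 and Wald's identity, the whole procedure takes at most $45$ times as long. Substituting $n<4d^2$ and $s=O(\varepsilon^{-2}\sqrt{\log d})$ gives the stated value of $\tau$. ∎
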